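# Attraction and Avoidance of Critical Solutions by the Regularized Newton Method with Correction

Claude

*Autonomous unpublished manuscript*

**Abstract**

The regularized Newton method with correction of Wang and Qin converges cubically if a local error bound holds at its limit. We ask whether the method stays away from the critical solutions, where this bound fails. We treat an analytic objective near a manifold of minimizers, possibly a point, on which it is flat to order ℓ ≥ 4 and near which the error bound degenerates no faster than scaling dictates. If the leading form has a positive definite Hessian somewhere, an open set of starting points is attracted to the manifold, at a linear rate. If that Hessian has a negative eigenvalue wherever the form is positive, the manifold is locally avoided from almost every starting point. This second result requires a large eigenvalue shift factor and a large floor for the regularization coefficient, and it holds for almost every floor and initial coefficient. Under the same conditions, the method converges cubically from almost every starting point when it minimizes the square of a coercive analytic Morse function whose zeros are not isolated. The restriction on the shift factor cannot be removed. For suitable parameters, the correction makes attractive a critical solution that the uncorrected method avoids for all parameters.

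**Keywords:** regularized Newton method, correction step, critical solution, local error bound, cubic convergence

## 1. Introduction

Let $f:\mathbb R^n\to\mathbb R$ be real analytic, with gradient $g$ and Hessian $H$, and suppose that

$$\min_{x\in\mathbb R^n} f(x)\tag{1}$$

has a nonempty solution set $X$. We normalize $\min f=0$ and use Euclidean norms. When solutions are not isolated, fast convergence is usually derived from the local error bound

$$\|g(x)\|\ge \beta\,\mathrm{dist}(x,X),\qquad \beta>0.\tag{2}$$

Under (2), Li et al. (2004) proved quadratic convergence of a regularized Newton method for convex $f$. Ueda and Yamashita (2010) handled nonconvex $f$ by shifting the Hessian by a multiple of $\Lambda(x)=\max(0,-\lambda_{\min}(H(x)))$. Zhou and Chen (2013) reached cubic convergence in the convex case by solving a second system with the same matrix. Wang and Qin (2015) combined the two devices, with the regularization parameter

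$$\mu_k=\alpha_1\Lambda(x_k)+\lambda_k\|g(x_k)\|,\qquad \alpha_1\ge1,\quad \lambda_k\ge m>0.\tag{3}$$

These results assume (2) near the limit of the iterates. Later work with Hölderian bounds (Liu et al., 2022; Lee & Wright, 2026) also imposes its bound there. However, the limit is chosen by the method.

Call a solution *critical* if (2) fails in each of its neighbourhoods. For $f(a,b)=a^2b^2/2$, the solutions form two lines and only their crossing is critical. Yet the pure Newton iteration is $x\mapsto 2x/3$ at every point off the lines, so it always converges to the crossing. Griewank (1980) and Izmailov, Kurennoy and Solodov (2018) proved general attraction theorems of this kind, the latter also for several stabilized Newton methods.

We therefore ask: *does the method of Wang and Qin select a solution at which its own hypothesis (2) holds?* For the critical solutions described in Assumption 3.1, the answer depends on the leading Taylor form $h$ of $f$.

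- If $\nabla^2h$ is positive definite somewhere, critical solutions attract an open set, whatever the parameters (Theorem 3.1).
- If $\nabla^2h$ has a negative eigenvalue wherever $h>0$, they are avoided almost surely, for large $\alpha_1,m$ and almost every $(\lambda_0,m)$ (Theorem 3.2). For a class of scalar equations, this gives cubic convergence with neither convergence of the iterates nor (2) assumed (Theorem 3.3).
- For $a^2b^2/2$, with $\alpha_1$ near $23/9$ and a small ratio threshold, the correction step turns avoidance into attraction (Theorem 3.4).

We know of no earlier theorem that a Newton-type method avoids critical global minimizers. The avoidance theorems of Lee et al. (2019) and Truong et al. (2020) concern saddle points with a negative Hessian eigenvalue. At the points studied here, the Hessian is zero and the function value is optimal.

Several of our tools are borrowed. The ratio $f/\rho^\ell$, with $\rho$ a distance, is a control function in the sense of Kurdyka, Mostowski and Parusiński (2000). We also recall a polar blow-up being applied to gradient flows at degenerate saddles, in a preprint of Achour, Hryniewicz and Westdickenberg. The finite-length argument follows Absil, Mahony and Andrews (2005), and the cone argument is classical (Shub, 1987). Pulling null sets back through an adaptive method for almost every parameter follows Muşat and Boumal (2025).

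Section 2 states the algorithm and three general lemmas. Section 3 proves the theorems, and Section 4 lists what remains open.

## 2. The Algorithm and Preliminary Lemmas

We write $f_k,g_k,H_k$ for the values at $x_k$. The following is the method of Wang and Qin with zero stopping tolerance.

**Algorithm 2.1**

*Step 1.* Choose $x_0$, $\alpha_1\ge1$, $\lambda_0>m>0$, $0<c_0\le c_1\le c_2<1$ and $0<p_1<1<p_2$.

*Step 2.* Stop if $g_k=0$.

*Step 3.* With $\mu_k$ from (3) and $B_k=H_k+\mu_kI$, compute
$$d_k=-B_k^{-1}g_k,\quad y_k=x_k+d_k,\quad \tilde d_k=-B_k^{-1}g(y_k),\quad s_k=d_k+\tilde d_k.$$

*Step 4.* Put $r_k=Ared_k/Pred_k$, where $Ared_k=f_k-f(x_k+s_k)$ and
$$Pred_k=-g_k^Td_k-\tfrac12d_k^TH_kd_k-g(y_k)^T\tilde d_k-\tfrac12\tilde d_k^TH_k\tilde d_k .$$
Take $x_{k+1}=x_k+s_k$ if $r_k\ge c_0$, and $x_{k+1}=x_k$ otherwise.

*Step 5.* Take $\lambda_{k+1}=p_2\lambda_k$ if $r_k<c_1$, $\lambda_{k+1}=\max(p_1\lambda_k,m)$ if $r_k>c_2$, and $\lambda_{k+1}=\lambda_k$ otherwise. Return to Step 2.

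A run that stops is regarded as constant from then on. The linear systems give

$$2Pred_k=d_k^TB_kd_k+\tilde d_k^TB_k\tilde d_k+\mu_k(\|d_k\|^2+\|\tilde d_k\|^2),\tag{4}$$

and Taylor's formula gives, on bounded sets,

$$|Ared_k-Pred_k|\le C(\|d_k\|+\|\tilde d_k\|)^3.\tag{5}$$

**Lemma 2.1** Every iteration satisfies

$$\|x_{k+1}-x_k\|\le\frac{\sqrt8}{c_0}\,\frac{f_k-f_{k+1}}{\|g_k\|}\Big(1+\frac{\|H_k\|}{\mu_k}\Big)^{1/2}.\tag{6}$$

*Proof.* By (4), $Pred_k\ge\mu_k\|s_k\|^2/4$ and $Pred_k\ge\|g_k\|^2/(2\|H_k\|+2\mu_k)$. Multiply these inequalities, and use $c_0Pred_k\le f_k-f_{k+1}$ for an accepted step. A rejected step is trivial. □

**Lemma 2.2** Fix $\alpha_1,p_1,p_2$. For almost every $(\lambda_0,m)$ and every null set $N$, the starting points that produce an iterate in $N$ form a null set.

*Proof.* Let $T_\lambda(x)$ be the trial point obtained from $x$ with coefficient $\lambda$. This map is locally Lipschitz on $\{g\ne0\}$.

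At almost every $x$ in that set, $\Lambda$ is differentiable. At such a point, $\det DT_\lambda(x)$ is analytic in $\lambda>0$. It tends to 1 as $\lambda\to\infty$, because $B^{-1}=O(1/\lambda)$ and $DB=O(\lambda)$. It therefore has only countably many zeros in $\lambda$.

By Fubini's theorem, for almost every $\lambda$ we have $\det DT_\lambda\neq0$ almost everywhere. By the area formula, preimages of null sets under $T_\lambda$ are then null. For almost every $(\lambda_0,m)$, this holds for all the numbers $\lambda_0p_1^ip_2^j$ and $mp_1^ip_2^j$. Every iterate is the image of $x_0$ under one of countably many compositions of the corresponding maps. □

**Lemma 2.3** Let $\Phi(w,t)$ be $C^1$ near $(w^*,t^*)$, with $\Phi(w^*,t)=w^*$ for all $t$. Let $t(w)$ be Lipschitz with $t(w^*)=t^*$. Suppose that $J=\partial_w\Phi(w^*,t^*)$ has an eigenvalue of modulus greater than 1. Then $w^*$ has a compact neighbourhood $W$ such that the points whose orbit under $\mathcal T(w)=\Phi(w,t(w))$ stays in $W$ form a null set.

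*Proof.* Split the space into $J$-invariant subspaces $V_u\ne\{0\}$ and $V_c$. Choose norms and $\eta>0$ such that $\|Ja\|\ge(1+3\eta)\|a\|$ on $V_u$ and $\|Jb\|\le(1+\eta)\|b\|$ on $V_c$. Since $\partial_t\Phi(w^*,t^*)=0$, the map $\mathcal T-J$ is $\eta$-Lipschitz in the maximum of these norms on a small $W$.

Let two points of $W$ differ by $(a,b)$ with $\|a\|\ge\|b\|$. Their images differ by $(a',b')$ with $\|a'\|\ge(1+2\eta)\|a\|\ge\|b'\|$. If both orbits stay in $W$, iteration forces $a=0$. Thus the closed set in question meets each translate of $V_u$ at most once, and Fubini's theorem applies. □

## 3. Local Behaviour of Algorithm 2.1 at Critical Solutions

**Assumption 3.1** The point $x^*$ lies on an analytic submanifold $\Sigma\subset X$ of positive codimension, possibly a single point. Put $\rho(x)=\mathrm{dist}(x,\Sigma)$. There are an integer $\ell>2$ and constants $c,C>0$ such that, near $x^*$,

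(a) $f(x)\le C\rho(x)^\ell$, and $f(x)$ is not $o(\|x-x^*\|^\ell)$;

(b) $\|g(x)\|^2\ge c\,\rho(x)^{\ell-2}f(x)$.

Let the columns of $E=E(z)$ be an analytic orthonormal frame of the normal space at $z\in\Sigma$. Each nearby $x\notin\Sigma$ is $z+\rho E\theta$ with $\|\theta\|=1$, and we use $w=(z,\rho,\theta)$ as coordinates.

By (a), the derivatives of $f$ of order below $\ell$ vanish on $\Sigma$. Hence

$$G(z,\rho,\xi)=\rho^{-\ell}f(z+\rho\xi)$$

is analytic across $\rho=0$, for $\xi$ in any fixed ball. The polynomial $G(z,0,\cdot)$ is bounded by $C\|E^T\xi\|^\ell$. It therefore equals $h_z(E^T\xi)$ for a form $h_z$ of degree $\ell$. The *leading form* $h=h_{x^*}$ is nonnegative and nonzero, so $\ell$ is even and $G\ge0$.

The points of $\Sigma$ near $x^*$ are critical. Indeed, along a ray on which $h_z>0$, the distance to $X$ has order $\rho$, while $g=O(\rho^{\ell-1})$. At the other nearby solutions, (b) is a Polyak–Łojasiewicz inequality, which implies (2) (Rebjock & Boumal, 2023, Remark 2.10).

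We distinguish two mutually exclusive cases.

**(P)** $\nabla^2h(v)$ is positive definite for some $v$.

**(N)** $\nabla^2h(v)$ has a negative eigenvalue whenever $h(v)>0$.

Let $\omega,\hat g,\hat H$ be the value, gradient and Hessian of $G(z,\rho,\cdot)$ at $\xi=E\theta$. Thus $\omega=f/\rho^\ell$, and (b) reads $\|\hat g\|^2\ge c\omega$. After division by $\rho$, the two steps are those for $G(z,\rho,\cdot)$ with regularization

$$\hat\mu=\alpha_1\hat\Lambda+\lambda\rho\|\hat g\|,\qquad \hat\Lambda=\max(0,-\lambda_{\min}(\hat H)).\tag{7}$$

The ratio $r$ is unchanged by this scaling. For bounded $\eta$ with $E^T\eta$ away from zero, the coordinates of $z+\rho\eta$ are analytic in $(z,\rho,\eta)$, also at $\rho=0$, and

$$z^+=z+O(\rho),\quad \rho^+=\rho\big(\|E^T\eta\|+O(\rho)\big),\quad \theta^+=\frac{E^T\eta}{\|E^T\eta\|}+O(\rho).\tag{8}$$

### 3.1 Attraction in Case (P)

**Theorem 3.1** Suppose Assumption 3.1(a) and (P) hold. For any admissible parameters, every neighbourhood of $x^*$ contains a nonempty open set of starting points from which the iterates converge to a point of $\Sigma$, with

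$$\frac{\rho_{k+1}}{\rho_k}\to\kappa=1-\tau-\tau(1-\tau)^{\ell-1}\in(0,1),\qquad \tau=\frac1{\ell-1}.$$

*Proof.* Normalize $\|v\|=1$. Euler's identity gives $h(v)>0$. Let $w$ be near $(x^*,0,v)$ and $\lambda\in[m,\lambda_0]$. Constants in this proof may depend on the parameters.

Put $M=\nabla^2h_z(\theta)\succ0$. Then $\hat H=EME^T+O(\rho)$, so $\hat\Lambda=O(\rho)$. The matrix $\hat B=\hat H+\hat\mu I$ therefore satisfies $\hat B=EME^T+O(\rho)$ and $\hat B\succeq c\rho I$.

Suppose $\hat B\eta=Eb+O(\rho)$ with $b$ bounded. Then $\hat B(\eta-EM^{-1}b)=O(\rho)$, so $\eta=O(1)$. Substituting back gives $E^T\eta=M^{-1}b+O(\rho)$.

Apply this twice, using $M\theta=(\ell-1)\nabla h_z(\theta)$. Both scaled steps are bounded, and their normal parts are

$$-\tau\theta+O(\rho)\quad\text{and}\quad-\tau(1-\tau)^{\ell-1}\theta+O(\rho).$$

Up to $O(\rho)$, the ratio is thus the one for the function $a^\ell$ and the moves $1\to1-\tau\to\kappa$. The second derivative of $a^\ell$ on $[0,1]$ is largest at 1, so this ratio is at least 1. Hence the step is accepted and $\lambda$ does not increase.

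By (8), $\rho^+=(\kappa+O(\rho))\rho$, while $z$ and $\theta$ change by $O(\rho)$. If $w_0$ is close enough to $(x^*,0,v)$, induction gives $\sum\rho_k=O(\rho_0)$ and keeps the orbit in the region considered. □

An example is $f=\|(ab,a^2)\|^2/2$, for which $\nabla^2h(1,0)=\mathrm{diag}(6,1)$.

If $\Sigma$ is a point and the shift is deleted from (3), the same proof needs only that $h(v)>0$ and that $\nabla^2h(v)$ is invertible. The avoidance proved next is therefore due to the shift.

### 3.2 Avoidance in Case (N)

Throughout this subsection, Assumption 3.1 and (N) hold, and $U$ is a small open neighbourhood of $x^*$. Unprimed constants do not depend on $\alpha_1,m,\lambda_0$ or on the orbit. Primed constants may.

**Lemma 3.1** On $U\setminus\Sigma$ we have $\hat\Lambda+\rho\|\hat g\|\ge c\,\omega$.

*Proof.* Where $\omega$ exceeds a fixed positive number, the claim follows from (N) and compactness after shrinking $U$. So let $\omega>0$ be small.

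By (b), the function $G(z,\rho,\cdot)$ satisfies $\|\nabla G\|^2\ge cG$ within distance $1/2$ of $\xi=E\theta$. Its descending gradient trajectory from $\xi$ therefore has length $O(\sqrt\omega)$ and ends at a zero $\xi-e$. Expansion about this zero gives

$$\hat g^Te=2\omega+O(\omega^{3/2}),\qquad e^T\hat He=2\omega+O(\omega^{3/2}).$$

Since $G\ge0$ and $G_{\rho\rho}$ is bounded, $|G_\rho|\le C\sqrt\omega$. Differentiating the identity $G(z,\rho,a\xi)=a^\ell G(z,a\rho,\xi)$ at $a=1$ gives

$$\hat H\xi=(\ell-1)\hat g+O(\rho),\qquad \xi^T\hat H\xi=\ell(\ell-1)\omega+O(\rho\sqrt\omega+\rho^2).$$

For $\eta=\xi-(\ell-1)e$, which has norm at most 2, we obtain

$$\eta^T\hat H\eta=-(\ell-1)(\ell-2)\omega+O(\omega^{3/2}+\rho\sqrt\omega+\rho^2).$$

Hence $\hat\Lambda\ge\omega$ if $\rho\le\delta\sqrt\omega$, for a small fixed $\delta$. If $\rho>\delta\sqrt\omega$, then (b) gives $\rho\|\hat g\|\ge c\omega$. □

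The next lemma shows that an orbit with a small value of $\omega$ cannot reach $\Sigma$.

**Lemma 3.2** There are $\omega_0>0$ and $A\ge2$ with the following property. If $\alpha_1,m\ge A$, if $x_k\in U\setminus\Sigma$ for all $k\ge j$, and if $\omega_j\le\omega_0$, then $\inf_{k\ge j}\rho_k>0$.

*Proof.* We may assume that the run does not stop, so $f_k>0$. Put $\sigma_k=1-f_{k+1}/f_k$.

Lemma 3.1 and (b) give $\hat\mu\ge cA\omega$ and $\hat\mu\ge c\rho\sqrt\omega$. In scaled form, (6) reads

$$\frac{\|x_{k+1}-x_k\|}{\rho_k}\le C\sigma_k\Big(\omega_k+\frac{\omega_k}{\hat\mu_k}\Big)^{1/2}\le C\sigma_k\min\Big\{\omega_k+\frac1A,\ \frac{\sqrt{\omega_k}}{\rho_k}\Big\}^{1/2}.\tag{9}$$

Let $\epsilon=1/(2\ell+4)$, and choose $\omega_0,A$ so that $C(\omega_0+1/A)^{1/2}\le\epsilon/2$. If $\omega_k\le\omega_0$, the first bound in (9) gives

$$\rho_{k+1}/\rho_k\ge1-\epsilon\sigma_k/2\ge e^{-\epsilon\sigma_k}\ge(f_{k+1}/f_k)^\epsilon .$$

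Since $\ell\epsilon<1$, it follows that $\omega_{k+1}\le\omega_k$. By induction, $\rho_k\ge c'f_k^\epsilon$ for all $k\ge j$. Consequently

$$\sqrt{\omega_k}/\rho_k=f_k^{1/2}\rho_k^{-(\ell+2)/2}\le C'f_k^{1/4}.$$

The second bound in (9) now yields

$$\sum_{k\ge j}\frac{\|x_{k+1}-x_k\|}{\rho_k}\le C'\sum_{k\ge j}(f_k-f_{k+1})f_k^{-7/8}\le 8C'f_j^{1/8}.$$

Each term on the left is at most $1/2$, so the product of the ratios $\rho_{k+1}/\rho_k$ stays away from zero. □

By Lemma 3.1, we may shrink $U$ so that $\hat\Lambda\ge c$ wherever $\omega\ge\omega_0$. In that region, $t=1/\hat\mu$ satisfies $t\le C/\alpha_1$.

Regard $t$ as an independent small variable. The scaled trial step is analytic in $(w,t)$ and equals $-2t\hat g+O(t^2)$. By (8), the trial point has coordinates $\Phi(w,t)$, where $\Phi$ is analytic and $\Phi(w,0)=w$. Moreover,

$$z^+=z+O(\rho),\qquad \rho^+=\rho\big(1-2t\ell h_z(\theta)+O(t^2+t\rho)\big).\tag{10}$$

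Let $\psi=\nabla h_z(\theta)-\ell h_z(\theta)\theta$ be the gradient of $h_z$ on the unit sphere.

**Lemma 3.3** At $\rho=0$ we have $\theta^+=\theta-2t\psi+O(t^2\|\psi\|)$.

*Proof.* At $\rho=0$, both steps are normal and are the steps for $h_z$. With $M=\nabla^2h_z(\theta)$, Euler's identity gives $M\theta=(\ell-1)(\ell h_z\theta+\psi)$. Hence

$$(I+tM)^{-1}\theta=\frac{\theta}{1+t\ell(\ell-1)h_z}+O(t\|\psi\|).$$

The first step is therefore $d=-a\theta-t\psi+O(t^2\|\psi\|)$ with a scalar $a=O(t)$. By homogeneity,

$$\nabla h_z(\theta+d)=(1-a)^{\ell-1}\nabla h_z(\theta)+O(t\|\psi\|).$$

So the correction is $(1-a)^{\ell-1}d+O(t^2\|\psi\|)$. The trial point is a multiple $1+O(t)$ of $\theta$, plus $-2t\psi+O(t^2\|\psi\|)$. Normalizing it proves the claim. □

**Lemma 3.4** Let $A$ be large enough and $\alpha_1,m\ge A$. Suppose that $x_k\notin\Sigma$ for all $k$ and $x_k\to\bar z\in\Sigma\cap U$. Then eventually every step is accepted with $\lambda_k=m$. Moreover, $w_k\to(\bar z,0,v)$, where $v$ is a stationary point of $h_{\bar z}$ on the sphere and $h_{\bar z}(v)\ge\omega_0$.

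*Proof.* By Lemma 3.2, $\omega_k>\omega_0$ for all large $k$. Then $\|\hat g_k\|\ge c$ and $t_k\le C/A$. The scaled forms of (4) and (5) give $r_k=1+O(t_k^2)>c_2$. So eventually all steps are accepted and $\lambda_k=m$. It follows from (7) that $t_k\ge c'$.

By (10), $\rho_{k+1}\le(1-c')\rho_k$ and $\|z_k-\bar z\|\le C'\rho_k$. Write $\bar h=h_{\bar z}$, and let $\psi_k$ be its spherical gradient at $\theta_k$. Lemma 3.3 gives

$$\|\theta_{k+1}-\theta_k+2t_k\psi_k\|\le Ct_k^2\|\psi_k\|+C'\rho_k.\tag{11}$$

For large $A$, Taylor's formula and Young's inequality imply

$$\bar h(\theta_{k+1})\le\bar h(\theta_k)-t_k\|\psi_k\|^2+C'\rho_k^2 .$$

For a sufficiently large $K$, the sequence $L_k=\bar h(\theta_k)+K\rho_k^2$ therefore satisfies

$$L_k-L_{k+1}\ge c'(\|\psi_k\|+\rho_k)^2.$$

Thus $L_k$ decreases to a limit $L$, with $\psi_k\to0$ and $\bar h(\theta_k)\to L$.

The Łojasiewicz inequality for $\bar h$ on the compact sphere gives $|\bar h(\theta_k)-L|^\gamma\le C'\|\psi_k\|$ for large $k$ and some $\gamma\in[1/2,1)$. Hence $(L_k-L)^\gamma\le C'(\|\psi_k\|+\rho_k)$. By concavity,

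$$\|\psi_k\|+\rho_k\le C'\big[(L_k-L)^{1-\gamma}-(L_{k+1}-L)^{1-\gamma}\big].$$

Summing and using (11), we find that $\theta_k$ converges. Its limit has the stated properties. □

**Theorem 3.2** Suppose Assumption 3.1 and (N) hold. There are a neighbourhood $U$ of $x^*$ and a number $A$, depending only on $f,\Sigma,x^*,c_0,c_2$, with the following property. For every $\alpha_1\ge A$ and almost every pair $\lambda_0>m\ge A$, the starting points in $\mathbb R^n$ from which Algorithm 2.1 converges to a point of $\Sigma\cap U$ form a null set.

*Proof.* Let $w^*=(\bar z,0,v)$ be a limit as in Lemma 3.4. By (10) and Lemma 3.3, $\Phi(w^*,t)=w^*$ for all small $t$. The tail of the orbit follows $w\mapsto\Phi(w,t(w))$, where

$$t(w)=(\alpha_1\hat\Lambda+m|\rho|\,\|\hat g\|)^{-1}.$$

This function is Lipschitz near $w^*$, since $\hat\Lambda(w^*)\ge c$.

The sphere $\{z=\bar z,\ \rho=0\}$ is invariant under $\Phi$. By Lemma 3.3, the derivative of $\Phi$ along this sphere at $w^*$ is

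$$I-2tS+O(t^2),\qquad S=\big(\nabla^2h_{\bar z}(v)-\ell h_{\bar z}(v)I\big)\big|_{v^\perp}.$$

The vector $v$ is an eigenvector of $\nabla^2h_{\bar z}(v)$ with a positive eigenvalue. Since $\hat\Lambda(w^*)>0$, there is also an eigenvector in $v^\perp$ with a negative eigenvalue. So the symmetric matrix $S$ has an eigenvalue at most $-\ell\omega_0$.

By the Bauer–Fike theorem and continuity of eigenvalues, the derivative has an eigenvalue with real part at least $1+2t\ell\omega_0-Ct^2$. This exceeds 1 when $A$ is large, uniformly in $w^*$. Lemma 2.3 thus applies at every such $w^*$.

Countably many interiors of the resulting neighbourhoods cover all these limits. Hence there is a null set $N\subset\mathbb R^n$ such that every orbit converging to a point of $\Sigma\cap U$ has an iterate in $N\cup\Sigma$. Lemma 2.2 completes the proof. □

### 3.3 Cubic Convergence without Assuming the Error Bound

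We use Theorem 3.1 of Wang and Qin (2015). It states that if $x_k$ converges to a solution $\bar x$ near which (2) holds and $H$ is Lipschitz, then $\|x_{k+1}-\bar x\|=O(\|x_k-\bar x\|^3)$. Its proof is local, so it also covers nondegenerate local minimizers.

**Corollary 3.1** Suppose the critical solutions form a compact set, and each of them satisfies Assumption 3.1 and (N). For all large $\alpha_1$, almost every $\lambda_0>m$ with $m$ large, and almost every $x_0$, the following holds: if the iterates converge to a solution, they converge cubically.

*Proof.* Cover the critical solutions by finitely many neighbourhoods from Theorem 3.2, and apply the result just quoted. □

A basic class is $f=F^2/2$, where the scalar function $F$ and its gradient vanish on $\Sigma$, and the normal Hessian $Q$ of $F$ is nonsingular. Here $\ell=4$, and (b) follows from $\|\nabla F\|\ge c\rho$. With $q(v)=v^TQv/2$, we have

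$$h=q^2/2,\qquad \nabla^2h(v)=Qvv^TQ+q(v)Q.$$

If $Q$ is definite, (P) holds. If $Q$ is indefinite and $q(v)\neq0$, the $Q$-orthogonal complement of $v$ contains a vector $e$ with $q(v)q(e)<0$, so (N) holds. This covers every transversal crossing of two analytic hypersurfaces $F_1=0$ and $F_2=0$, with $F=F_1F_2$.

**Theorem 3.3** Let $F:\mathbb R^n\to\mathbb R$ be an analytic Morse function with $|F(x)|\to\infty$ as $\|x\|\to\infty$. Suppose that $F$ has zeros and that none is isolated, and let $f=F^2/2$. There is an $A$ such that, for every $\alpha_1\ge A$, almost every $\lambda_0>m\ge A$ and almost every $x_0$, Algorithm 2.1 stops at, or converges cubically to, a local minimizer of $f$ that is not a critical solution.

*Proof.* The critical solutions are the finitely many common zeros of $F$ and $\nabla F$. Since they are not isolated zeros, they satisfy (N). Take $A\ge2$ valid in Theorem 3.2 for all of them. The iterates are bounded, because $f$ is coercive.

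We first show that there is a stationary accumulation point. Otherwise $\|g_k\|$ is bounded away from zero. By (4) and (5), $r_k>c_2$ whenever $\lambda_k$ is large, so $\lambda_k$ is bounded. Then infinitely many steps are accepted, and each lowers $f$ by a fixed amount, which is impossible.

Next we show that the iterates converge. Suppose some stationary accumulation point $\bar x$ is not a critical solution. Then $\|g\|^2\ge c|f-f(\bar x)|$ near $\bar x$. Since $\mu_k\ge m\|g_k\|$, inequality (6) gives, for $x_k$ near $\bar x$,

$$\|x_{k+1}-x_k\|\le C'\big[(f_k-f(\bar x))^{1/4}-(f_{k+1}-f(\bar x))^{1/4}\big].$$

Summation shows that $x_k\to\bar x$.

If there is no such $\bar x$, then $f_k\to0$ and all accumulation points are critical solutions. By (9), the steps tend to zero, so the iterates converge to one of these finitely many points. Theorem 3.2 excludes this for almost every $x_0$.

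Now suppose that $H(\bar x)$ has a negative eigenvalue at the limit $\bar x$. Then $B_k\succeq cI$ and $\mu_k\geq c$ for large $k$, so $r_k\to1$ by (4) and (5). Eventually $\lambda_k=m$ and all steps are accepted. For fixed $\mu=\alpha_1\Lambda(\bar x)$, the iteration has derivative $\mu^2(H(\bar x)+\mu I)^{-2}$ at $\bar x$. This matrix has the eigenvalue $\alpha_1^2/(\alpha_1-1)^2>1$. There are only countably many such points, so Lemmas 2.3 and 2.2 exclude this case for almost every $x_0$.

The remaining limits are regular zeros of $F$ and nondegenerate local minimizers of $f$. At both, convergence is cubic. □

For the lemniscate $F=(a^2+b^2)^2-2(a^2-b^2)$, every local minimizer of $f$ is a zero of $F$. With parameters as in Theorem 3.3, almost every run therefore converges cubically to a smooth point of the curve.

### 3.4 The Effect of the Correction

The function $f(a,b)=a^2b^2/2$ satisfies Assumption 3.1 and (N) at the origin. It shows that a lower bound on $\alpha_1$ is needed in Theorem 3.2, and that for this function the correction is the cause.

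**Theorem 3.4** Let $f(a,b)=a^2b^2/2$.

(i) If the correction is omitted, so that $s_k=d_k$, then $|a^2-b^2|$ is nondecreasing along the iterates for all parameters. The origin can be the limit only if $|a_0|=|b_0|$.

(ii) Let $c_1\le1/8$. For every $\alpha_1$ in an open interval containing $23/9$, and all $\lambda_0>m>0$, there is an $\epsilon>0$ such that Algorithm 2.1 converges linearly to the origin from every point of the nonempty open set $\{a^2/\epsilon<b<\epsilon a\}$.

*Proof.* (i) Put $q=ab$ and $D=\det B=\mu^2+\mu(a^2+b^2)-3q^2>0$. Solving for $d$ gives

$$a^+\pm b^+=(a\pm b)\big(1+q(q\mp\mu)/D\big).$$

Thus a step multiplies $a^2-b^2$ by

$$1+q^2\big(2D-\mu^2+q^2\big)/D^2 .$$

This is at least 1 if $\mu\le|q|$. If $\mu>|q|$, then $\mu(a^2+b^2)\ge2q^2$. Hence $D\ge\mu^2-q^2$, and the factor is again at least 1.

(ii) Let $b/a$ and $a^2/b$ tend to zero, with $\lambda\le\lambda_0$. Then $\Lambda/b^2\to3$ and $\|g\|/b^2\to0$. Therefore $\mu/b^2\to3\alpha_1$ and $\mu/a^2\to0$.

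Measure the two coordinates in units of $a$ and $b$, and measure $f$ in units of $a^2b^2$. The current point becomes $(1,1)$ and the objective keeps its form. The matrix $B$ tends to

$$\begin{pmatrix}1+3\alpha_1&2\\2&1\end{pmatrix}.$$

With $\tau=1/(3\alpha_1-3)$, the limiting steps are

$$d=(\tau,\,-1-2\tau),\qquad \tilde d_1=-4\tau^2(1+\tau)(1+2\tau),\qquad \tilde d_2=2\tau(1+\tau)^2-2\tilde d_1 .$$

For $\alpha_1=23/9$ we have $\tau=3/14$. To four decimals, the trial point is $(0.8957,\,0.8406)$, with $Ared=0.2166$ and $Pred=1.6088$. So the ratio exceeds $1/8$, the step is accepted, and $\lambda$ does not increase.

The quantities $b/a$ and $a^2/b$ are multiplied by about $0.9385$ and $0.9544$, both less than 1. By continuity, these strict inequalities persist on the stated set for small $\epsilon$ and for $\alpha_1$ near $23/9$. The set is therefore invariant, and both coordinates decrease geometrically. □

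## 4. Concluding Remarks

Under Assumption 3.1, a positive definite Hessian of the leading form at one point makes critical solutions attractive. Negative curvature wherever that form is positive lets a strong enough regularization avoid them almost surely. Theorem 3.4 shows that the size of $\alpha_1$ matters when the correction is used.

We have not determined the smallest admissible $\alpha_1$, nor whether $m$ must be large. The borderline case in which neither (P) nor (N) holds is open. So is the case of critical solutions with a nonzero Hessian, which Assumption 3.1 excludes.
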